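\documentclass[10pt]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.3in]{geometry}
\usepackage{enumerate}
\usepackage{booktabs}
\usepackage[round,comma]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\tvec}{\mathbf{t}}
\newcommand{\hattvec}{\hat{\mathbf{t}}}
\newcommand{\taubf}{\boldsymbol{\tau}}
\newcommand{\Rhat}{\widehat{\cR}}
\newcommand{\E}{\mathbb{E}}
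\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\rep}{\mathrm{rep}}
\newcommand{\matleq}{\preccurlyeq}

\title[A short proof of FDR control for the ParFilter]{A short proof of false discovery rate control for a covariate-adaptive test of replicability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The ParFilter of Tran and Leung tests which of many features carry a signal in at least $u$ out of $n$ studies. It combines cross-study selection, learned hypothesis weights and null proportion estimates, and it controls the false discovery rate in finite samples.

We give a short, self-contained proof of this guarantee under the original hypotheses. The procedure's vector of thresholds is determined by a single integer, and after one conditioning this integer is constant on the event that a given null feature is rejected. Each null feature's contribution to the error rate is then bounded by its expected share of a total, and the shares add up to at most one. The argument needs no multidimensional optimization and no inverse moment bound for Bernoulli sums. We also prove the companion guarantee under arbitrary dependence across features.
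\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A finding is more believable when several independent studies support it. Replicability analysis makes this requirement a testing problem, which in high-throughput experiments must be solved for thousands of features at once.

Suppose $n$ studies examine the same $m$ features, and write $[\ell]\equiv\{1,\dots,\ell\}$. For $i\in[m]$ and $j\in[n]$, let $H_{ij}$ be the null hypothesis that feature $i$ has no signal in study $j$. Given $u\in[n]$, the \emph{partial conjunction} (PC) null hypothesis for feature $i$ says that fewer than $u$ of $H_{i1},\dots,H_{in}$ are false \citep{BenjaminiHeller2008}. Let $\cH^{u/[n]}$ be the set of features for which it is true. The \emph{false discovery rate} (FDR) of a data-dependent rejection set $\Rhat\subseteq[m]$ is
\[
\FDR_{\rep}\equiv\E\left[\frac{|\Rhat\cap\cH^{u/[n]}|}{|\Rhat|\vee1}\right].
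\]

The ParFilter of \citet{TranLeung2025} divides the studies into $K$ groups, lets the other groups select the features to be tested in each group, and chooses $K$ rejection thresholds jointly. Their main theorem states that it controls $\FDR_{\rep}$ when the $p$-values are independent, with or without estimation of the null proportions.\footnote{This is their Theorem 3.5. We follow the statements and numbering of the version of arXiv:2505.15328 with the case study on thymic cells. A later revision alters the procedure by adding an initial screening step, with groups and estimators specific to each feature; that variant is not treated here.} Their proof adapts techniques of \citet{Ramdas2019} and \citet{Katsevich2023}. It constructs a largest feasible threshold vector by a limiting argument, shows that the resulting rejection set is stable, and passes through two nested conditional expectations. It ends with an inverse moment inequality for weighted Bernoulli sums, imported from \citet[Lemma 3]{Ramdas2019}. We know of no other proof for general $K$.

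Our proof rests on two simplifications.
\begin{enumerate}[(i)]
\item \emph{One integer replaces the $K$ thresholds.} The ParFilter is an ordinary step-up rule in the sense of \citet{BenjaminiHochberg1995}, run along one ray in the space of thresholds (Lemma~\ref{lem:ray}). Existence of the optimal vector amounts to taking the maximum of a finite set, and the stability we need amounts to comparing two integers.
\item \emph{One inequality replaces the null proportion analysis.} In each group, a null feature contributes to the FDR at most the group's target level times the feature's expected share of a certain total weight; see \eqref{eq:share}. This is proved by integrating over that feature's $p$-values in the group, with all other data fixed. The true null proportion never appears.
\end{enumerate}

Both steps have precedents. For two studies and unit weights, the one-dimensional description is the way \citet{BogomolovHeller2018} define their procedures. \citet[Lemma B.3]{TranLeung2025} also note that the optimal thresholds are proportional to the number of rejections, but they deduce this from their existence result and use it only to recover the two-study procedures. Fixing all data except those of one null hypothesis is classical \citep{BenjaminiYekutieli2001,Benjamini2006}, and our comparison of two integers is a scalar form of the stability arguments of \citet{Katsevich2023} and \citet[Lemma B.4]{TranLeung2025}. For a single family of $p$-values, \citet{ZhaoZhou2024} and \citet{Ignatiadis2026} observed that a null proportion estimator is easier to analyze after summing over the nulls, and that a hypothesis's own weight can stand in for the largest weight. Step (ii) uses their idea. Our contribution is to arrange these ideas into a direct proof for the ParFilter, which invokes no result from the papers above.

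Section~\ref{sec:PF} defines the procedure and states the results. Section~\ref{sec:discussion} compares the two proofs and lists hypotheses that can be relaxed. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Notation and conventions}
We write $a\vee b$ and $a\wedge b$ for the maximum and minimum, $I\{\cdot\}$ for an indicator, and $\matleq$ for the coordinatewise order. We set $0/0=0\cdot\infty=0$, and all maps are taken to be measurable. The $m\times n$ arrays of base $p$-values and of covariates are $\bP$ and $\bX$. Subscripts select rows and then columns, with a dot for ``all'' and a minus sign for a complement. Thus $\bP_{i\cG}$ is the part of row $i$ in the columns $\cG$, and $\bP_{\cdot(-\cG)}$ consists of the columns outside $\cG$.

\section{The ParFilter}\label{sec:PF}

The assumption, definition and conditions below are those of \citet{TranLeung2025}.

\begin{assumption}[Independent studies]\label{assump:indep}
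Given $\bX$, the columns of $\bP$ are mutually independent.
\end{assumption}

\begin{definition}[Testing configuration]
A testing configuration consists of a partition of $[n]$ into non-empty groups $\cG_1,\dots,\cG_K$, positive numbers $w_1,\dots,w_K$ with sum one, and integers $u_{ik}\in[|\cG_k|]$ with $\sum_{k}u_{ik}=u$ for each $i\in[m]$. It may depend on $\bX$ but not on $\bP$.
\end{definition}

Let $\cH_k$ be the set of features $i$ for which fewer than $u_{ik}$ of the hypotheses $H_{ij}$, $j\in\cG_k$, are false, and let
\[
\FDR_k\equiv\E\left[\frac{|\Rhat\cap\cH_k|}{|\Rhat|\vee1}\right].
\]
From now on, \emph{all probabilities and expectations are conditional on $\bX$}, so the configuration is fixed. Averaging over $\bX$ gives the unconditional form of each bound. A feature outside every $\cH_k$ has at least $\sum_k u_{ik}=u$ signals. Hence $\cH^{u/[n]}\subseteq\bigcup_k\cH_k$, and
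\begin{equation}\label{eq:union}
\FDR_{\rep}\leq\sum_{k\in[K]}\FDR_k .
\end{equation}

\subsection{Local PC $p$-values, selection rules and weights}
For each group $k$, the procedure computes from $(\bP,\bX)$:
\begin{itemize}
\item a \emph{local PC $p$-value} $p_i^{(k)}\equiv f_{ik}(\bP_{i\cG_k};u_{ik})\in[0,1]$ for each feature $i$, where $f_{ik}$ is a given combining function;
\item a \emph{selected set} $\cS_k\subseteq[m]$;
\item \emph{weights} $\nu_{ik}\geq0$ with $\sum_{i\in\cS_k}\nu_{ik}=|\cS_k|$.
\end{itemize}
These are subject to the following conditions, for every $k\in[K]$.

\begin{condition}[Validity]\label{cond:valid}
If $i\in\cH_k$, then $\Pr(p_i^{(k)}\leq t)\leq t$ for all $t\geq0$.
\end{condition}

\begin{condition}[Selection by the other groups]\label{cond:cross}
The set $\cS_k$ is a function of $\bP_{\cdot(-\cG_k)}$ and $\bX$.
\end{condition}

\begin{condition}[Stable selection]\label{cond:stable}
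For fixed $\bX$, if two values of $\bP$ differ only in row $i$ and both give $i\in\cS_k$, then they give the same set $\cS_k$.
\end{condition}

\begin{condition}[Data available to the weights]\label{cond:nu}
The weights $(\nu_{ik})_{i\in\cS_k}$ are functions of
\begin{enumerate}[(a)]
\item $\cS_k$, $\bX$ and $\bP_{(-\cS_k)\cG_k}$; or
\item $\cS_k$, $\bX$ and $\bP_{\cdot(-\cG_k)}$.
\end{enumerate}
\end{condition}

\subsection{The thresholds}
Fix a target level $q\in(0,1)$ and tuning parameters $\lambda_k\in(0,1]$. For a vector of thresholds $\tvec=(t_1,\dots,t_K)$, put
\begin{equation}\label{eq:R}
\cR(\tvec)\equiv\bigcap_{k\in[K]}\bigl\{i\in\cS_k:\ p_i^{(k)}\leq(\nu_{ik}t_k)\wedge\lambda_k\bigr\},
\qquad N(\tvec)\equiv|\cR(\tvec)|\vee1 .
\end{equation}
The function $N$ is non-decreasing and takes values in $[m]$.

If some $\cS_k$ is empty, so is every $\cR(\tvec)$, and nothing is rejected. Otherwise the procedure forms null proportion estimates $\hat\pi_k\in(0,\infty)$, specified in Section~\ref{sec:main}, and the feasible set
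\[
\cT\equiv\Bigl\{\tvec\in[0,\infty)^K:\ \frac{|\cS_k|\,\hat\pi_k\,t_k}{N(\tvec)}\leq w_kq\ \text{ for all }k\in[K]\Bigr\}.
\]
The ParFilter rejects $\Rhat\equiv\cR(\hattvec)$, where $\hattvec$ is the coordinatewise largest element of $\cT$. All $K$ constraints have the same denominator, so they read
\[
\tvec\matleq N(\tvec)\,\taubf,\qquad\text{where}\quad
\taubf\equiv(\tau_1,\dots,\tau_K),\quad \tau_k\equiv\frac{w_kq}{|\cS_k|\,\hat\pi_k}.
\]
This form gives the existence of $\hattvec$ together with a formula for it.

\begin{lemma}[One integer determines the thresholds]\label{lem:ray}
Let
\begin{equation}\label{eq:rhat}
\hat r\equiv\max\{r\in[m]:\ N(r\taubf)\geq r\}.
\end{equation}
Then $\hattvec=\hat r\taubf$ is the largest element of $\cT$, and $N(\hattvec)=\hat r$.
\end{lemma}

\citet[Algorithm 1]{TranLeung2025} compute $\hattvec$ by coordinate descent. Starting from $\tvec=(\infty,\dots,\infty)$, they cycle through $k\in[K]$ and replace $t_k$ by the largest $x$ such that
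\begin{equation}\label{eq:update}
0\leq x\leq t_k\wedge\bigl(\tau_k\,N(t_1,\dots,t_{k-1},x,t_{k+1},\dots,t_K)\bigr).
\end{equation}
They stop when a full cycle changes nothing. Formula \eqref{eq:rhat} makes this iteration unnecessary, but for completeness we check that it has the same output.

\begin{proposition}[Agreement with coordinate descent]\label{prop:alg}
The iteration is well defined, stops after finitely many steps, and returns $\hat r\taubf$.
\end{proposition}

These two statements are proved in Appendices~\ref{app:ray} and~\ref{app:alg}.

\subsection{Main results}\label{sec:main}
We can now state the main theorem, which is Theorem 3.5 of \citet{TranLeung2025}.

\begin{theorem}[Control under independence]\label{thm:main}
Suppose Assumption~\ref{assump:indep} and Conditions~\ref{cond:valid}, \ref{cond:cross}, \ref{cond:stable} and \ref{cond:nu}(a) hold, and the entries within each column of $\bP$ are independent given $\bX$. Suppose also that either
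\begin{enumerate}[(i)]
\item $\lambda_k=1$ and $\hat\pi_k=1$ for each $k$; or
\item for each $k$, $\lambda_k\in(0,1)$ is fixed and
\begin{equation}\label{eq:pihat}
\hat\pi_k=\frac{\max_{\ell\in\cS_k}\nu_{\ell k}+\sum_{\ell\in\cS_k}\nu_{\ell k}\,I\{p_\ell^{(k)}>\lambda_k\}}{(1-\lambda_k)\,|\cS_k|}.
\end{equation}
\end{enumerate}
Then the ParFilter satisfies
\begin{equation}\label{eq:control}
\FDR_k\leq w_kq\ \text{ for each }k\in[K],\qquad\text{and}\qquad\FDR_{\rep}\leq q.
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:main}, treats the two cases together until its last step. The second result is their Theorem 3.6. We omit Condition~\ref{cond:stable}, which appears in their statement but is used in neither their proof nor ours.

\begin{theorem}[Control under arbitrary dependence]\label{thm:dep}
Suppose Assumption~\ref{assump:indep} and Conditions~\ref{cond:valid}, \ref{cond:cross} and \ref{cond:nu}(b) hold. If $\lambda_k=1$ and $\hat\pi_k=\sum_{r=1}^{|\cS_k|\vee1}1/r$ for each $k$, then the ParFilter satisfies \eqref{eq:control}.
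\end{theorem}

Its proof, in Appendix~\ref{app:dep}, is the usual harmonic sum calculation \citep{BenjaminiYekutieli2001,BlanchardRoquain2008}, written out in full. We claim no new idea there.

\section{Discussion}\label{sec:discussion}

\subsection{Comparison with the original proof}
Table~\ref{tab:compare} shows what becomes of each ingredient of the original proof of Theorem~\ref{thm:main}. The union bound \eqref{eq:union} and the monotonicity of $\cR(\tvec)$ are common to both proofs. In ours, independence is used once, to fix the data outside one block of $\bP$. After that, the only probabilistic input is Condition~\ref{cond:valid} for a single $p$-value, applied at its rejection threshold and at $\lambda_k$.

\begin{table}[ht]
\small
\begin{tabular}{p{0.50\textwidth}p{0.42\textwidth}}
\toprule
\citet{TranLeung2025} & This paper\\
\midrule
Existence of $\hattvec$ by subsequences and limits (Proposition 3.3), and self-consistency (Lemma B.2) & The maximum \eqref{eq:rhat} of a finite set\\[4pt]
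Termination of coordinate descent by a convergence argument (Proposition 3.4) & The iterates lie in a finite grid\\[4pt]
Stability of the rejection set, by proving that the coordinatewise maximum of two threshold vectors is feasible (Lemma B.4) & Comparison of two integers\\[4pt]
Two nested conditionings, each with its own validity statement (Lemma B.6) & One conditioning\\[4pt]
A bound on the mean of the inverse leave-one-out estimator (Lemma B.7), which relies on \citet[Lemma 3]{Ramdas2019} & The line \eqref{eq:last}, and the fact that shares sum to at most one\\
\bottomrule
\end{tabular}
\medskip
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}\label{tab:compare}
\end{table}

\subsection{Weaker hypotheses}
The argument in Appendix~\ref{app:main} applies unchanged under three relaxations. First, it suffices that each null block $\bP_{i\cG_k}$, $i\in\cH_k$, be independent of the remaining entries of $\bP$ given $\bX$; the non-null blocks may depend on each other. Second, Condition~\ref{cond:nu}(a) may allow the entire unselected rows $\bP_{(-\cS_k)\cdot}$, so the weights can be trained on all $n$ studies. Third, some groups may use option (i) of Theorem~\ref{thm:main} while the others use option (ii).

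\appendix

\section{Proofs for Section~\ref{sec:PF}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:ray} (One integer determines the thresholds)}\label{app:ray}
The set in \eqref{eq:rhat} contains $1$, so $\hat r$ exists, and $N(\hat r\taubf)\geq\hat r$ says that $\hat r\taubf\in\cT$. Take any $\tvec\in\cT$ and put $r=N(\tvec)$. Then $\tvec\matleq r\taubf$, so $N(r\taubf)\geq N(\tvec)=r$. Hence $r\leq\hat r$ and $\tvec\matleq\hat r\taubf$. For $\tvec=\hat r\taubf$, the inequality $r\leq\hat r$ gives $N(\hat r\taubf)=\hat r$. \qed

\subsection{Proof of Proposition~\ref{prop:alg} (Agreement with coordinate descent)}\label{app:alg}
Suppose that before an update of coordinate $k$ we have $\hattvec\matleq\tvec$ and $t_k\in\{\tau_k,2\tau_k,\dots,m\tau_k,\infty\}$, as we do initially. Then $x=\hat r\tau_k$ satisfies \eqref{eq:update}, because $N$ is non-decreasing and $N(\hattvec)=\hat r$. If any $x$ satisfies \eqref{eq:update}, then by monotonicity so does the right side of \eqref{eq:update}, which is at least $x$ and lies in $\{\tau_k,\dots,m\tau_k\}$. So a largest solution exists, lies in this finite set, and is at least $\hat r\tau_k$. Both suppositions therefore persist. The coordinates never increase and take finitely many values, so the iteration stops. At that point $\tvec\in\cT$ and $\hattvec\matleq\tvec$, whence $\tvec=\hattvec$. \qed

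\subsection{Proof of Theorem~\ref{thm:main} (Control under independence)}\label{app:main}
Fix a group $k$. Put $b_\ell\equiv0$ for $\ell\notin\cS_k$, and for $\ell\in\cS_k$ put
\[
b_\ell\equiv\nu_{\ell k}\ \text{ in case (i)},\qquad
b_\ell\equiv\nu_{\ell k}\,I\{p_\ell^{(k)}>\lambda_k\}\ \text{ in case (ii)}.
\]
We will show that
\begin{equation}\label{eq:share}
\E\left[\frac{I\{i\in\Rhat\}}{|\Rhat|\vee1}\right]\leq w_kq\;\E\left[\frac{b_i}{b_1+\dots+b_m}\right]
\qquad\text{for each }i\in\cH_k .
\end{equation}
The shares on the right add up to at most one, so summing over $i\in\cH_k$ gives $\FDR_k\leq w_kq$. Then \eqref{eq:union} gives $\FDR_{\rep}\leq q$.

Fix $i\in\cH_k$. We prove \eqref{eq:share} conditionally on all entries of $\bP$ outside the block $Z\equiv\bP_{i\cG_k}$. The entries of $\bP$ are independent, so $p_i^{(k)}$, a function of $Z$, still satisfies Condition~\ref{cond:valid}. Let $\cE$ be the set of values of $Z$ for which $i\in\Rhat$. We may assume that $\cE$ is non-empty, as otherwise the left side is zero. By Condition~\ref{cond:cross}, $\cS_k$ does not depend on $Z$, so it always contains $i$. By Condition~\ref{cond:nu}(a), the weights $(\nu_{\ell k})_{\ell\in\cS_k}$ do not depend on $Z$ either, and nor does $B\equiv\sum_{\ell\neq i}b_\ell$.

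\medskip
\noindent\emph{Step 1: $\taubf$ and $\hat r$ are constant on $\cE$.}
For every group $g$, we have $i\in\cS_g$ and $p_i^{(g)}\leq\lambda_g$ on $\cE$, by \eqref{eq:R}. Only row $i$ varies, so $\cS_g$ is constant on $\cE$ by Condition~\ref{cond:stable}. So are the weights of its members, by Condition~\ref{cond:nu}(a). So is $\hat\pi_g$, since either it equals $1$ or the $i$th summand in \eqref{eq:pihat} vanishes. Hence $\taubf$ is constant on $\cE$.

Now let $z,z'\in\cE$ give the values $r\leq r'$ of $\hat r$. The set $\cR(r'\taubf)$ is the same under $z$ and $z'$: it contains $i$ under both, and nothing in \eqref{eq:R} changes for the other features. Thus $N(r'\taubf)\geq r'$ holds under $z$ as well, and \eqref{eq:rhat} forces $r=r'$.

\medskip
\noindent\emph{Step 2: integrating over $Z$.}
Write $r^\circ$, $\tau_k^\circ$ and $\pi_k^\circ$ for the values of $\hat r$, $\tau_k$ and $\hat\pi_k$ on $\cE$. By Lemma~\ref{lem:ray}, on $\cE$ we have $|\Rhat|=r^\circ$ and $p_i^{(k)}\leq\nu_{ik}\tau_k^\circ r^\circ$. Condition~\ref{cond:valid} then gives
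\[
\E\left[\frac{I\{i\in\Rhat\}}{|\Rhat|\vee1}\right]
=\frac{\Pr(Z\in\cE)}{r^\circ}
\leq\nu_{ik}\tau_k^\circ
=w_kq\cdot\frac{\nu_{ik}}{|\cS_k|\,\pi_k^\circ}.
\]
In case (i), the last fraction is $\nu_{ik}/|\cS_k|=b_i/(b_1+\dots+b_m)$. In case (ii),
\begin{equation}\label{eq:last}
\frac{\nu_{ik}}{|\cS_k|\,\pi_k^\circ}
=\frac{(1-\lambda_k)\,\nu_{ik}}{\max_{\ell\in\cS_k}\nu_{\ell k}+B}
\overset{(a)}{\leq}\Pr\bigl(p_i^{(k)}>\lambda_k\bigr)\,\frac{\nu_{ik}}{\nu_{ik}+B}
\overset{(b)}{=}\E\left[\frac{b_i}{b_i+B}\right],
\end{equation}
where $(a)$ uses Condition~\ref{cond:valid} at $t=\lambda_k$, and $(b)$ holds because $b_i$ equals $\nu_{ik}$ when $p_i^{(k)}>\lambda_k$ and is zero otherwise. This proves \eqref{eq:share} in both cases. \qed

\subsection{Proof of Theorem~\ref{thm:dep} (Control under arbitrary dependence)}\label{app:dep}
Fix $k$ and condition on $\bP_{\cdot(-\cG_k)}$. By Conditions~\ref{cond:cross} and \ref{cond:nu}(b), this fixes $\cS_k$ and the weights of its members, and by Assumption~\ref{assump:indep} it preserves Condition~\ref{cond:valid} for group $k$. We may assume $s\equiv|\cS_k|\geq1$. Then $\hat\pi_k=\sum_{r=1}^s1/r$ and $\tau_k=w_kq/(s\hat\pi_k)$ are fixed too.

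Let $i\in\cS_k\cap\cH_k$. If $i\in\Rhat$, then Lemma~\ref{lem:ray} gives $\hat r=|\Rhat|\leq s$ and $p_i^{(k)}\leq\nu_{ik}\tau_k\hat r$. Since $1/\hat r=\sum_{r\geq\hat r}1/(r(r+1))$, it follows that
\[
\frac{I\{i\in\Rhat\}}{|\Rhat|\vee1}\leq\sum_{r=1}^\infty\frac{I\{p_i^{(k)}\leq\nu_{ik}\tau_k(r\wedge s)\}}{r(r+1)} .
\]
By Condition~\ref{cond:valid}, the expectation of the right side is at most
\[
\nu_{ik}\tau_k\sum_{r=1}^\infty\frac{r\wedge s}{r(r+1)}
=\nu_{ik}\tau_k\Bigl(\sum_{r=1}^{s-1}\frac1{r+1}+1\Bigr)
=\nu_{ik}\tau_k\hat\pi_k
=w_kq\,\frac{\nu_{ik}}{s}.
\]
As $\Rhat\subseteq\cS_k$, summing over $i\in\cS_k\cap\cH_k$ gives $\FDR_k\leq w_kq$, and \eqref{eq:union} gives $\FDR_{\rep}\leq q$. \qed

\end{document}
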